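# The probability limit of Hermite-Domain Predictor-Based Subspace Identification for stationary Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the Hermite-Domain Predictor-Based Subspace Identification (HD-PBSID) method converges to. The data are stationary and Gaussian with a nonsingular rational spectrum, and the number of Hermite coefficients grows at least in proportion to the record length. The record length tends to infinity first, and then the common length of the past and future windows. In open and in closed loop, and for every model order, all the identified predictor poles tend to $-(\beta+\gamma)$, a point fixed by the two tuning parameters alone. For a stable minimal plant identified in open loop at its true order, the transfer function estimate is inconsistent whenever some plant pole differs from that point. For such a plant with white input, and a diverging number of coefficients per unit time, the total damping is always underestimated. Finally, for a fixed number of coefficients per unit time, a closed-form correction of the first regression is given. It recovers the inverse spectrum on the retained frequency band, and it attains the Cramér–Rao bound when the joint input-output process has a finite predictor.

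## I. INTRODUCTION

An identified model is useful for control design only if its error can be assessed. An asymptotic variance describes how the estimates scatter about their limit. It describes their error only if that limit is the true system.

For Discrete-Time (DT) subspace methods this point is settled. Predictor-Based Subspace Identification (PBSID) starts from a vector autoregression [1] whose regressors are past data, and hence uncorrelated with the innovation. This property gives consistency in closed loop [2] and underlies the variance formulas of [3].

Continuous-Time (CT) versions of PBSID were first built on Laguerre filters [4]. The HD-PBSID method of Rebollo, Barbiero and Lovera [5] uses Hermite coefficients instead, with a derivative matrix in place of the shift. Barbiero and Lovera [6] note that the Hermite coefficients of white noise are white, and carry the formulas of [3] over to this setting. They state consistency as a requirement but do not establish it. They also report an unexpectedly large estimated Kalman gain. The limit of the method does not appear to have been studied.

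There are reasons for caution. Least squares is inconsistent for two-sided autoregressions [7], and for CT autoregressions with standard central differences [8]. On a restricted frequency band, the likelihood contains a log-determinant term and is normally maximized iteratively [9]. These results do not say what a subspace algorithm returns after its Singular Value Decomposition (SVD), or whether the regression can be repaired without iteration.

In this paper both questions are answered for stationary Gaussian data with a nonsingular rational spectrum. The predictor regression is shown to converge to a mixture of two filters (Theorem 1). When the bandwidth diverges, they are the whitening filter of the process and an all-pass multiple of that of its time reversal. For long windows, the SVD retains only a few Taylor coefficients of one of the two filters at $s=-(\beta+\gamma)$. This places every identified predictor pole at that point (Theorem 2) and leads to the open-loop bias results (Theorem 3). At a fixed bandwidth the mixture can be undone algebraically, and for finite predictors no information is lost (Theorem 4).

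Several tools are borrowed. The exact case of Theorem 1 is a form of the Bernstein–Szegő formula [10]; its matrix version, and the recovery of the weight from finitely many moments, can be found in [11]. Sums of a predictor and its reversal occur in the split Levinson algorithm [12]. The SVD analysis adapts the method used for flat limits of kernel matrices [13].

Section II states the problem and Section III recalls the algorithm. Section IV derives the limit and the bias, Section V gives the correction and its asymptotic variance, Section VI works out an example, and Section VII concludes.

## II. PROBLEM STATEMENT

The plant is the CT system in innovation form

$$\dot x=Ax+Bu+Ke,\qquad y=Cx+Du+e, \tag{1}$$

with $n_x$ states, $n_u$ inputs and $n_y$ outputs, where $e$ is white Gaussian noise of intensity $\Lambda>0$. Let $z=[u^\top,y^\top]^\top$, $\bar A=A-KC$, $\bar B=[B-KD,\ K]$, and

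$$G=D+C(sI-A)^{-1}B,\qquad H=I+C(sI-A)^{-1}K .$$

For a real rational matrix $f$, write $f^*(s)=f(-s)^\top$. If $f$ is strictly proper, write $\operatorname{res}f=\lim_{s\to\infty}sf(s)$.

Let $\boldsymbol h=[h_0,\dots,h_{n-1}]^\top$ collect the first $n$ orthonormal Hermite functions. The data are the exact projections of a record of length $T$, with the time scaling of [5], [6]:

$$\underline z=\alpha^{-1/2}\int_{-T/2}^{T/2}z(t)\,\boldsymbol h(t/\alpha)^\top dt,\qquad \alpha=\frac{T}{2\sqrt{2n-1}} . \tag{2}$$

The derivative matrix $\tilde{\mathcal D}$ is skew-symmetric and tridiagonal, with $\tilde{\mathcal D}_{k+1,k}=\sqrt{k/2}/\alpha$. The following assumptions hold throughout.

**A1.** $T\to\infty$ and $4n/T\to\Omega\in(0,\infty]$. The set $i[-\Omega,\Omega]$ is called the *band*. It includes the point at infinity when $\Omega=\infty$.

**A2.** The process $z$ is zero-mean, stationary and Gaussian. Its spectral density $\Phi(s)$ is proper and rational, has no imaginary poles, and is positive definite on the band. Unit white noise has $\Phi=I$. Feedback is allowed.

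**A3.** The parameters $\beta,\gamma>0$ and the model order $m\ge1$ are fixed. Both windows have length $p$.

If $\Phi$ is positive definite on the whole axis, including infinity, there are unique real rational matrices $W_\pm$ such that

$$W_\pm\Phi W_\pm^*=\Phi(\infty),\qquad W_\pm(\infty)=I, \tag{3}$$

with $W_+^{\pm1}$ analytic in the closed right half-plane and $W_-^{\pm1}$ in the closed left one. The filter $W_+$ whitens $z$ using its past, and $W_-$ does so using its future. The usual PBSID setting is the one where $[-D,\ I]W_+=H^{-1}[-G,\ I]$ and $D=\Phi_{yu}(\infty)\Phi_{uu}(\infty)^{-1}$.

A random quantity $\Delta$ is said to vanish *in the long-window limit* if, for every $\varepsilon>0$,

$$\lim_{p\to\infty}\ \limsup_{T\to\infty}\ \mathbb P(|\Delta|>\varepsilon)=0 .$$

The problem is to find the long-window limit of $\widehat\Theta=(\widehat A,\widehat B,\widehat K,\widehat C,\widehat D)$.

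## III. HERMITE-DOMAIN PREDICTOR-BASED SUBSPACE IDENTIFICATION

A *filter* is a proper real rational matrix $f$ with $n_u+n_y$ columns and no imaginary poles. It acts on the rows of the data by $(f\underline z)_a=\sum_b\underline z_bf_{ab}(\tilde{\mathcal D})$. Define

$$\langle f,g\rangle_T=\frac1T(f\underline z)(g\underline z)^\top,\qquad w=\frac{\gamma}{s+\beta}.$$

Let $\mathcal P_p$ be the space of filters $\sum_{k=1}^pc_kw^k$. The regressor matrix $\mathcal Z$ stacks $w\underline z,\dots,w^p\underline z$.

The algorithm first regresses $\underline y$ on $\mathcal Z$ and $\underline u$, which gives Markov parameters $\widehat M_1,\dots,\widehat M_p$ and $\widehat D$. Let $\widehat F\in I+\mathcal P_p$ be the residual filter of the regression of all of $\underline z$ on $\mathcal Z$, and let $\widehat S=(T/n)\langle\widehat F,\widehat F\rangle_T$ be the residual covariance. By partitioned regression,

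$$\widehat D=\widehat S_{yu}\widehat S_{uu}^{-1},\qquad [-\widehat D,\ I]\widehat F=[-\widehat D,\ I]-\sum_{k=1}^p\widehat M_kw^k . \tag{4}$$

The SVD is then applied to the matrix with block rows $\hat\xi_j\underline z$, where

$$\hat\xi_j=\sum_{k=1}^{p-j}\widehat M_{j+k}w^k,\qquad j=0,\dots,p-1. \tag{5}$$

The state estimate $\hat{\underline x}=\widehat X\underline z$ consists of the $m$ leading right singular vectors. It is scaled here so that $\langle\widehat X,\widehat X\rangle_T=I$, which changes the model of [6] only by a similarity transformation.

Next, $\widehat C$ is obtained by regressing $\underline y-\widehat D\underline u$ on $\hat{\underline x}$, with residual $\hat{\underline e}$. Finally, $[\widehat A,\widehat B,\widehat K]$ is obtained by regressing $\hat{\underline x}\tilde{\mathcal D}$ on $(\hat{\underline x},\underline u,\hat{\underline e})$. This is equivalent to a regression on $(\hat{\underline x},\underline z)$, whose coefficients are $\widehat A-\widehat K\widehat C$ and $[\widehat B-\widehat K\widehat D,\ \widehat K]$.

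## IV. PROBABILITY LIMIT DERIVATION

The limit of the sample covariances is obtained first and is then followed through each step of the algorithm. The symbol $\delta$ denotes a constant in $(0,1)$, independent of $p$, that may change from line to line.

### A. Sample covariances

Define

$$\langle f,g\rangle=\int(f\Phi g^*)(i\omega)\,d\mu,\qquad d\mu=\frac1{2\pi}\sqrt{1-\omega^2/\Omega^2}\,d\omega\quad\text{on }[-\Omega,\Omega], \tag{6}$$

and $\|f\|^2=\operatorname{tr}\langle f,f\rangle$. For $\Omega=\infty$, integrals are symmetric principal values. The Appendix shows that

$$\operatorname{plim}\,\langle f,g\rangle_T=\langle f,g\rangle \tag{7}$$

whenever $\Omega<\infty$ or one of $f,g$ is strictly proper. It also shows that $\operatorname{plim}\underline z\,\underline z^\top/n=\Phi(\infty)$ when $\Omega=\infty$.

For $\Omega=\infty$ and strictly proper rational $f$, closing the contour gives

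$$\int f\,d\mu=\pm\tfrac12\operatorname{res}f . \tag{8}$$

The plus sign applies if $f$ is analytic in the closed right half-plane, and the minus sign if it is analytic in the closed left one.

*Remark 1:* Applied to white noise, (7) gives $\underline e(w\underline e)^\top/T\to\Lambda\int\operatorname{Re}w\,d\mu>0$. The Hermite-domain innovation is therefore white but correlated with its own filtered version. The orthogonality on which [3] relies is not available.

### B. Limit of the predictor regression

An auxiliary filter, needed in Section V, is treated together with $\widehat F$:

$$\widehat E=\frac{\gamma T}{2}\,\widehat S\,[I,0,\dots,0]\,(\mathcal Z\mathcal Z^\top)^{-1}[wI,\dots,w^pI]^\top . \tag{9}$$

By (7), for fixed $p$ the triple $(\widehat F,\widehat E,\widehat S)$ has a probability limit $(F_p,E_p,S_p)$. The filters $F_p\in I+\mathcal P_p$ and $E_p\in\mathcal P_p$ are determined by

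$$\langle g,F_p\rangle=0,\qquad \langle g,E_p\rangle=\tfrac12(\operatorname{res}g)S_p\qquad\text{for all }g\in\mathcal P_p .$$

Here $S_p=(4/\Omega)\langle F_p,F_p\rangle$ if $\Omega<\infty$, and $S_p=\Phi(\infty)$ otherwise.

For $\Omega<\infty$, introduce

$$s=\frac\Omega2(\zeta^{-1}-\zeta),\qquad \kappa=e^{-\operatorname{arsinh}(\beta/\Omega)},\qquad \chi=\frac{1+\kappa\zeta}{\zeta+\kappa}. \tag{10}$$

The unit circle covers the band twice. Off the band, $\zeta(s)$ denotes the root in the unit disc, so that $\zeta(\infty)=0$ and $\zeta(\pm\beta)=\pm\kappa$. A rational function of $\zeta$ is rational in $s$ exactly when it is invariant under $\zeta\mapsto-1/\zeta$.

Write $W^*(\zeta)=W(1/\zeta)^\top$. DT spectral factorization gives $\Sigma>0$ and a real rational $W(\zeta)$, with $W^{\pm1}$ analytic in the closed disc, such that $W(0)=I$ and $W\Phi W^*=\Sigma$. Set $J=\kappa^p\chi^pW$ and $J^\flat(\zeta)=J(-1/\zeta)$.

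For $\Omega=\infty$, the same symbols stand for

$$\zeta=-1,\quad\kappa=1,\quad\chi=\frac{s-\beta}{s+\beta},\quad W=W_-,\quad\Sigma=\Phi(\infty),\quad J=\chi^pW_-,\quad J^\flat=W_+ .$$

In both cases the candidate limits are

$$F^\star=\frac{J+\zeta^2J^\flat}{1+\zeta^2},\qquad E^\star=\frac{\zeta\,(J-J^\flat)}{1+\zeta^2},\qquad\text{so that}\quad F^\star+\zeta E^\star=J . \tag{11}$$

For $\Omega<\infty$ they are invariant under $\zeta\mapsto-1/\zeta$, and their numerators vanish at $\zeta=\pm i$. Differentiating the numerators shows that both are $O(p\kappa^p)$ on the band.

*Normal equations.* Let $\Omega<\infty$ and let $\oint$ denote the mean over the unit circle, so that $\int f\,d\mu=\frac\Omega8\oint(\zeta+\zeta^{-1})^2f$. If $g$ is a polynomial of degree at most $p$ in $w$, then

$$g\Phi J^*=\kappa^{2p}gJ^{-1}\Sigma$$

is analytic in the closed disc, because the zero of $\chi^{-p}$ cancels the pole of $g$. By the substitution $\zeta\mapsto-1/\zeta$, the terms in $J^\flat$ contribute as much as those in $J$. Since $J(0)=I$,

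$$\langle g,F^\star\rangle=\frac\Omega4\oint(1+\zeta^2)\,g\Phi J^*=\frac\Omega4\kappa^{2p}\,g|_{s=\infty}\,\Sigma . \tag{12}$$

Likewise $\langle g,E^\star\rangle=\frac\Omega4\oint(\zeta+\zeta^{-1})g\Phi J^*$. As $1/s=2\zeta/\Omega+O(\zeta^3)$, it follows that

$$\langle g,F^\star\rangle=0,\qquad\langle g,E^\star\rangle=\tfrac12\kappa^{2p}(\operatorname{res}g)\Sigma\qquad\text{for all }g\in\mathcal P_p . \tag{13}$$

For $\Omega=\infty$, (13) follows by applying (8) to $g\Phi W_+^*=gW_+^{-1}\Sigma$, with the plus sign, and to $g\Phi J^*=g\chi^{-p}W_-^{-1}\Sigma$, with the minus sign.

*Polynomial approximation.* As a function of $1/\chi$, $W$ is analytic in a disc of radius greater than one. Truncate its Taylor series at degree $p$, and adjust the constant term to keep the value $I$ at $s=\infty$. For $\Omega=\infty$, do the same with $W_+$ in powers of $\chi$. The errors are $O(\delta^p)$ on a fixed neighborhood of the closed disc.

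Inserting these approximations in (11) gives filters $F^\circ$ and $E^\circ$ whose only pole is $s=-\beta$, of order at most $p$. Their values at infinity are $I$ and $0$, so $F^\circ\in I+\mathcal P_p$ and $E^\circ\in\mathcal P_p$. The differences $F^\circ-F^\star$ and $E^\circ-E^\star$ are $O(\kappa^p\delta^p)$, both uniformly on the band and in the norm $\|\cdot\|$. Indeed, for $\Omega<\infty$ the removable singularities cost only a factor $p$. For $\Omega=\infty$ the truncation errors vanish at $\chi=1$, and are thus $O(\delta^p/(1+|\omega|))$.

*Comparison.* By (13), $F_p-F^\circ$ is the orthogonal projection of $F^\star-F^\circ$ on $\mathcal P_p$. Similarly, $\kappa^{2p}\Sigma S_p^{-1}E_p-E^\circ$ is the projection of $E^\star-E^\circ$. Both therefore have norm $O(\kappa^p\delta^p)$. For $\Omega<\infty$, taking $g=F_p$ in (12) then gives $S_p=\kappa^{2p}(\Sigma+O(\delta^p))$.

*Pointwise bounds.* Let $\lambda=\max\{1,|\chi|\}$. For $g\in\mathcal P_p$, the function $(1+\zeta^2)\chi^{-p}g$ has norm $O(\|g\|)$ in the Hardy space $H^2$ of the disc, or of the left half-plane if $\Omega=\infty$. It is therefore $O(\|g\|)$ on the compact set $\{\lambda\ge c\}$, for every $c>1$. The maximum principle in $w$ extends this to

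$$|g|\le C_c\,\|g\|\,\max\{\lambda,c\}^p . \tag{14}$$

With $c$ close to one, the two projections are thus $O(\kappa^p\delta^p)$ uniformly on the band.

On $\{\lambda\ge c\}$, the approximation of $J^\flat$ is $O(\kappa^p\lambda^p\delta^p)$. For $\Omega<\infty$ this holds because the approximation of $J$ is a polynomial in $\chi$, hence $O(\kappa^p)$ for $|\zeta|\ge1$. For $\Omega=\infty$ it holds because the Taylor coefficients of $W_+$ decay geometrically.

*Exact case.* Suppose that $\Omega<\infty$ and that $\Phi^{-1}$ is proper, with poles only at $\pm\beta$, of order at most $p$. Then $W=\Sigma(W^*)^{-1}\Phi^{-1}$ has poles only at $\zeta=\pm1/\kappa$, of order at most $p$, and $\chi^p$ cancels the one at $-1/\kappa$. The remaining poles of $J$ both correspond to $s=-\beta$. Hence $F^\star\in I+\mathcal P_p$ and $E^\star\in\mathcal P_p$, and no approximation is needed. This proves the first result.

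**Theorem 1.** *Under A1–A3, uniformly on the band,*

$$F_p=F^\star+O(\kappa^p\delta^p),\qquad E_p=E^\star+O(\kappa^p\delta^p),\qquad S_p=\kappa^{2p}\big(\Sigma+O(\delta^p)\big). \tag{15}$$

*These errors vanish in the exact case above. For every $c>1$ there is $\delta<1$ such that, uniformly on $\{\lambda\ge c\}$,*

$$F_p=\kappa^p\chi^p\Big(\frac{W}{1+\zeta^2}+O(\delta^p)\Big). \tag{16}$$

*Remark 2:* For $\Omega=\infty$, (15) reads

$$F_p=\frac12W_++\frac12\Big(\frac{s-\beta}{s+\beta}\Big)^pW_-+O(\delta^p), \tag{17}$$

whereas a consistent regression would give $W_+$. Even white data leave a colored residual, with spectrum proportional to $\cos^2(p\arctan(\beta/\omega))$. For $\Omega<\infty$ and white data, the residual covariance converges to exactly $\kappa^{2p}$ times the true one.

### C. Limit of the identified model

Let $\rho=\beta+\gamma$ and $D_\infty=\Sigma_{yu}\Sigma_{uu}^{-1}$. Expand $\ell=[-D_\infty,\ I]W$ near $s=-\rho$ as $\sum_i\ell_i(s+\rho)^i$, and define

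$$X_j(s)=\sum_{i=0}^j\frac{\ell_i}{(s+\rho)^{j-i+1}},\qquad\text{so that}\quad(s+\rho)X_j=X_{j-1}+\ell_j, \tag{18}$$

with $X_{-1}=0$. Let $\mathcal X_r$ be the span of the rows of $X_0,\dots,X_{r-1}$. Since $\ell_0$ has full row rank, comparing pole orders shows that $\dim\mathcal X_r=rn_y$. It is now shown that the SVD selects these spaces.

Let $F_p^y$ and $\xi_j$ be the limits of the filters in (4) and (5), regarded as functions of $w$. Summing a geometric series gives

$$\xi(v):=\sum_jv^j\xi_j=\frac{w}{w-v}\big(F_p^y(v)-F_p^y(w)\big). \tag{19}$$

By Parseval's identity, the stack of the $\xi_j$ has the same nonzero singular values, and the same singular filters, as the operator

$$\Xi a=\frac1{\sqrt{2\pi}}\int_{-\pi}^{\pi}a(\varphi)^\top\xi(-e^{i\varphi})\,d\varphi .$$

This operator maps $L^2([-\pi,\pi];\mathbb C^{n_y})$ into the complexified row filters with norm $\|\cdot\|$.

*Dominant point.* In the $w$-plane, $\log\lambda$ is the Green function, with pole at infinity, of the exterior of the image of the band. Hence

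$$\log\lambda(v)=\int\log|v-t|\,d\mu_E(t)+\text{const},$$

where the equilibrium measure $\mu_E$ is invariant under conjugation and $\operatorname{Re}t>0$ almost everywhere. For $v=-e^{i\varphi}$,

$$|v-t|^2|v-\bar t|^2=4|t|^2\cos^2\varphi+4(1+|t|^2)\operatorname{Re}t\,\cos\varphi+\text{const}(t).$$

This has a unique, nondegenerate maximum at $\varphi=0$. Therefore $\lambda(-e^{i\varphi})=\lambda_0e^{-\psi(\varphi)}$, where $\psi(0)=0$, $\psi''(0)>0$, and $\psi>0$ elsewhere. The maximizer $v=-1$ is the point $s=-\rho$. Also $\lambda(0)<\lambda_0$, because $|t|<|1+t|$.

*Localization.* Fix $\lambda_1\in(\lambda(0),\lambda_0)$. Let $\mathcal B$ be the space of bounded analytic rows on $\{\lambda(w)<\lambda_1\}$ that vanish at $w=0$, with the supremum norm. This norm dominates $\|\cdot\|$ up to a constant. Choose $\varphi_0>0$ so small that $\lambda(-e^{i\varphi})>\lambda_1$ for $|\varphi|\le\varphi_0$.

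On this arc, the term $F_p^y(w)$ contributes $O((\kappa\lambda_1)^p)$ to (19) in $\mathcal B$, by (16) and the maximum principle. Off the arc, Cauchy's formula on a level curve $\lambda=\lambda_2$, with $\lambda_2$ slightly below $\lambda_0$, bounds all of (19) by $O((\kappa\lambda_2)^p)$. Apply (16) to $F_p^y(v)$ and absorb the phase of $\chi^p$ into $a$, which is a unitary change. For $a$ of unit norm, this gives in $\mathcal B$

$$(\kappa\lambda_0)^{-p}\,\Xi a=\int_{-\varphi_0}^{\varphi_0}e^{-p\psi(\varphi)}a(\varphi)^\top Y(\varphi)\,d\varphi+O(\delta^p). \tag{20}$$

Here $Y(\varphi)$ is a nonvanishing analytic scalar function of $\varphi$ times $\ell(s')/(s-s')$, with $s'=-\beta-\gamma e^{-i\varphi}$. The Taylor coefficients of $\ell(s')/(s-s')$ at $s'=-\rho$ are the $X_j$. So if $Y=\sum_iY_i\varphi^i$, the rows of $Y_0,\dots,Y_j$ form a basis of the complexification of $\mathcal X_{j+1}$.

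*Singular values and filters.* Fix $j$, and let $e_0,\dots,e_j$ be the Gram–Schmidt orthonormalization of the functions $\varphi^ie^{-p\psi}$ on $[-\varphi_0,\varphi_0]$. By Laplace's method, the Gram matrix of the functions $p^{1/4+i/2}\varphi^ie^{-p\psi}$ tends to a positive definite Gaussian moment matrix.

Write $a=\sum_{i\le j}e_ic_i+a'$, with $a'$ orthogonal to all the $e_i$. In (20), $e_i$ annihilates the Taylor terms of $Y$ of degree below $i$, and $a'$ annihilates those of degree up to $j$. Bounding the Taylor remainders by the Cauchy–Schwarz inequality gives, in $\mathcal B$,

$$p^{1/4}(\kappa\lambda_0)^{-p}\,\Xi a=\sum_{i\le j}p^{-i/2}c_i^\top\big(d_iY_i+o(1)\big)+O(p^{-(j+1)/2}), \tag{21}$$

where $d_i>0$ and the $o(1)$ terms do not depend on $a$.

On the subspace $a'=0$, of dimension $(j+1)n_y$, the right-hand side has norm at least a constant times $p^{-j/2}$. On its orthogonal complement it is $O(p^{-(j+1)/2})$. This holds for each $j$, so the min-max principle gives

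$$\sigma_k\asymp(\kappa\lambda_0)^p\,p^{-1/4-j/2}\qquad\text{for }jn_y<k\le(j+1)n_y . \tag{22}$$

For such $k$, (21) shows that the singular filter $x_k=\Xi a_k/\sigma_k$ has the form

$$x_k=\sum_{i\le j}b_i^\top\big(d_iY_i+o(1)\big)+O(p^{-1/2}).$$

Since $\|x_k\|=1$ and the rows of the $Y_i$ are independent, the $b_i$ are bounded. Every sequence $p\to\infty$ thus has a subsequence along which the leading real singular filters converge in $\mathcal B$ to an orthonormal family. For each $r$, its first $rn_y$ members lie in $\mathcal X_r$, and so they span it.

*Last regressions.* Put $r=\lfloor m/n_y\rfloor$. Let $X$ be any real filter with $m$ orthonormal rows whose span lies between $\mathcal X_r$ and $\mathcal X_{r+1}$. By (18), there are unique matrices such that

$$sX=\bar A_\infty X+\bar B_\infty,\qquad C_\infty=\langle[-D_\infty,\ I],X\rangle , \tag{23}$$

and $\bar A_\infty+\rho I$ is nilpotent. Define $A_\infty,B_\infty,K_\infty$ by $\bar A_\infty=A_\infty-K_\infty C_\infty$ and $\bar B_\infty=[B_\infty-K_\infty D_\infty,\ K_\infty]$. Let $\mathcal M$ be the compact set of all the models so obtained, called *limit models*.

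For fixed large $p$, (7) implies that $\widehat X$ approaches in probability the set of leading singular families of $\Xi$. Write $X'=sX-\operatorname{res}X$. The coefficients of the last regression are

$$[0,\ \operatorname{res}\widehat X]+\big[\langle\widehat X',\widehat X\rangle_T,\ \langle\widehat X',I\rangle_T\big]\begin{bmatrix}I&\langle\widehat X,I\rangle_T\\ \langle I,\widehat X\rangle_T&\langle I,I\rangle_T\end{bmatrix}^{-1}.$$

For $\Omega<\infty$ the limiting Gram matrix is invertible, since strictly proper rows and constant rows are independent. For $\Omega=\infty$ the inverse tends to $\operatorname{diag}(I,0)$.

In either case, the limiting coefficients and the limit of $\widehat C$ depend continuously on $X\in\mathcal B$. This includes the principal values, because $X$ is a multiple of $w$ plus $O(w^2)$, both controlled by the norm of $\mathcal B$. When $X$ satisfies (23), one has $X'=\bar A_\infty X$, and the coefficients equal $[\bar A_\infty,\bar B_\infty]$. The main result follows.

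**Theorem 2.** *Under A1–A3, the distance from $\widehat\Theta$ to $\mathcal M$ vanishes in the long-window limit. In particular, every eigenvalue of $\widehat A-\widehat K\widehat C$ tends to $-(\beta+\gamma)$ in that limit. If $n_y$ divides $m$, then $\mathcal M$ is a single model up to similarity.*

*Remark 3:* If $m=n_y$, as in the example of [6], then $K_\infty C_\infty=A_\infty+(\beta+\gamma)I$, whatever the true gain. This provides a mechanism for the large gains reported there, although the deterministic sweep used in [6] is outside A2.

### D. Bias of the plant estimate

Suppose now that $u$ is independent of $e$, that $A$ is Hurwitz, and that $(A,B,C)$ is minimal with $n_x\ge1$. Then

$$\Phi=\begin{bmatrix}I\\G\end{bmatrix}\Phi_{uu}\begin{bmatrix}I\\G\end{bmatrix}^*+\Phi_e,\qquad\Phi_e=\operatorname{diag}(0,H\Lambda H^*).$$

Let $U=[I,\ 0]$, and let $R=[-D_\infty,\ I]-C_\infty X$ be the residual filter of a limit model. By (23),

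$$sX=A_\infty X+B_\infty U+K_\infty R,\qquad\langle R,X\rangle=0. \tag{24}$$

Eliminating $X$ gives $H_\infty R=[-G_\infty,\ I]$, where $G_\infty$ and $H_\infty$ are the transfer functions of that model.

*Transfer function.* Suppose that $m=n_x$ and $G_\infty=G$. Then $A_\infty$ is similar to $A$, and $R\Phi=R\Phi_e$. Multiply (24) by $\Phi_eX^*$, add the adjoint and integrate. The left-hand side cancels because $s$ is imaginary, and $U\Phi_e=0$. This leaves

$$A_\infty P+PA_\infty^\top=0,\qquad P=\int X\Phi_eX^*d\mu .$$

Since $A_\infty$ is Hurwitz, $P=0$, so the $y$-columns of $X$ vanish. Hence $K_\infty=0$ and $A_\infty=\bar A_\infty$. All the eigenvalues of $A$ must then equal $-\rho$.

*Poles.* Now let $m$ be arbitrary, $\Omega=\infty$ and $\Phi_{uu}=I$. Then $D_\infty=D$, $\Phi U^\top=[I,\ G^\top]^\top$ and $\Sigma U^\top=[I,\ D^\top]^\top$. By (8), $\langle X,U\rangle=B_\infty/2$. The previous computation, with $\Phi$ in place of $\Phi_e$, gives

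$$A_\infty+A_\infty^\top+B_\infty B_\infty^\top=0. \tag{25}$$

The filter $X_j$ differs from $\ell(s)/(s+\rho)^{j+1}$ by a function analytic in the closed left half-plane, and $\ell W_-^{-1}\Sigma U^\top=0$. So $XW_-^{-1}\Sigma U^\top$ is analytic there, and (8) gives $\langle X,UW_-\rangle=-B_\infty/2$.

Let $V=U(I-W_-)$, the predictor of $u$ from the future of $z$. Then $\langle X,V\rangle=B_\infty$. By (25) and Bessel's inequality, $-2\operatorname{tr}A_\infty=\|B_\infty\|_F^2\le\|V\|^2$.

To compare with the true plant, let $P_c$ be its controllability Gramian and put $V_0=B^\top P_c^{-1}(sI-A)^{-1}BU$. Then $\|V_0\|^2=\operatorname{tr}(P_c^{-1}BB^\top)=-2\operatorname{tr}A$. The identity $BB^\top=(sI-A)P_c+P_c(-sI-A^\top)$ gives

$$\big(I-B^\top P_c^{-1}(sI-A)^{-1}B\big)B^\top(-sI-A^\top)^{-1}=-B^\top P_c^{-1}(sI-A)^{-1}P_c .$$

As $U\Phi=[I,\ G^*]$, it follows that $(U-V_0)\Phi$ is analytic in the closed right half-plane. So is $(U-V)\Phi=U\Sigma(W_-^*)^{-1}$. Thus $(V-V_0)\Phi$ and $V^*$ are both strictly proper and analytic there, and (8) gives $\langle V-V_0,V\rangle=0$.

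Consequently $\|V_0\|^2=\|V\|^2+\|V-V_0\|^2$. The last term is positive, because $V_0$ has poles in the left half-plane and $V$ has none. Since $\mathcal M$ is compact, Theorem 2 yields the following.

**Theorem 3.** *Assume A1–A3, with $u$ independent of $e$, $A$ Hurwitz, and $(A,B,C)$ minimal of order $n_x\ge1$.*

*(a) If $m=n_x$ and $A$ has an eigenvalue other than $-(\beta+\gamma)$, no limit model has transfer function $G$. The transfer function estimate is then inconsistent for every sufficiently large $p$.*

*(b) If $\Omega=\infty$ and $u$ is unit white noise, every limit model of any order satisfies*

$$0\le-\operatorname{tr}A_\infty\le\tfrac12\|V\|^2<-\operatorname{tr}A . \tag{26}$$

*In particular, for $m=n_x$ the eigenvalue estimates are inconsistent for every sufficiently large $p$.*

The quantity $\|V\|$ does not depend on $\beta$, $\gamma$ or $m$, so no choice of these parameters closes the gap in (26).

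## V. CORRECTION AND ASYMPTOTIC VARIANCE

In this section $\Omega<\infty$ and $T=4n/\Omega$. By (11), with $S=\kappa^{2p}\Sigma$,

$$\Phi^{-1}=(F^\star+\zeta E^\star)^*S^{-1}(F^\star+\zeta E^\star).$$

Averaging this identity over $\zeta$ and $-1/\zeta$ eliminates $\zeta$. Replacing $(F^\star,E^\star,S)$ by the sample quantities then gives the estimate

$$\widehat\Psi=\widehat F^*\widehat S^{-1}\widehat F+\widehat E^*\widehat S^{-1}\widehat E+\frac s\Omega\big(\widehat E^*\widehat S^{-1}\widehat F-\widehat F^*\widehat S^{-1}\widehat E\big). \tag{27}$$

It uses only the regression of $\underline z$ on $\mathcal Z$. By (15) and the bound $O(p\kappa^p)$ on (11), its probability limit is $\Phi^{-1}+O(\delta^p)$, uniformly on the band.

To obtain its variance, let $L=[I,wI,\dots,w^pI]^\top$. Let $Q_a=L^*N_aL$ be a basis of the space of all $L^*NL$ with $N$ real and symmetric. Say that $z$ has a *finite predictor of order $p$* if

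$$\Phi^{-1}=\sum_a\theta_aQ_a$$

and this matrix is positive definite on the whole axis, including infinity. This is the case when $W_+\in I+\mathcal P_p$, which is the condition $\bar A'^p=0$ of [5], [6] imposed on the joint process. Define

$$\mathcal I_{ab}=\frac1{4\pi}\int_{-\Omega}^{\Omega}\operatorname{tr}(Q_a\Phi Q_b\Phi)\sqrt{1-\omega^2/\Omega^2}\,d\omega . \tag{28}$$

This matrix is positive definite, since the $Q_a$ are linearly independent on the band.

Let $\hat\eta_a=\operatorname{tr}(N_a\langle L,L\rangle_T)$ and $\eta_a(\theta)=\int\operatorname{tr}(Q_a\Phi_\theta)\,d\mu$. The Appendix shows that $\sqrt T(\hat\eta-\eta(\theta))$ converges in law to $\mathcal N(0,4\mathcal I)$, and that the Fisher information of the data (2) is $T\mathcal I+O(1)$.

The Jacobian of $\eta$ is $-2\mathcal I$. By the inverse function theorem, with probability tending to one there is a $\hat\theta$ near $\theta$ with $\eta(\hat\theta)=\hat\eta$. By the delta method, its asymptotic covariance is $\mathcal I^{-1}$.

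It remains to show that (27) computes $\hat\theta$. Because $\tilde{\mathcal D}$ is skew-symmetric, $\operatorname{tr}(N\langle L,L\rangle_T)$ depends on $N$ only through $L^*NL$. The same holds for $\operatorname{tr}(N\langle L,L\rangle)$. The equation $\eta(\hat\theta)=\hat\eta$ therefore implies

$$\langle L,L\rangle_T=\int L\Phi_{\hat\theta}L^*d\mu .$$

The triple $(\widehat F,\widehat E,\widehat S)$ is a function of this Gram matrix, so it equals the triple $(F_p,E_p,S_p)$ of the spectrum $\Phi_{\hat\theta}$. That spectrum falls under the exact case of Theorem 1. Hence $\widehat\Psi=\Phi_{\hat\theta}^{-1}$.

**Theorem 4.** *Assume A1–A3, with $\Omega<\infty$ and $T=4n/\Omega$.*

*(a) In the long-window limit, $\widehat\Psi$ converges to $\Phi^{-1}$ uniformly on the band.*

*(b) Suppose that $z$ has a finite predictor of order $p$, with $p$ fixed. Then, with probability tending to one, $\widehat\Psi=\sum_a\hat\theta_aQ_a$, and*

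$$\sqrt T(\hat\theta-\theta)\ \xrightarrow{\ d\ }\ \mathcal N(0,\mathcal I^{-1}). \tag{29}$$

*This covariance is the asymptotic Cramér–Rao bound for $\theta$ from the Hermite coefficients.*

*Remark 4:* In case (b), the plant is recovered from the spectral factorization (3) of $\widehat\Psi^{-1}$. This factorization is a smooth function of $\theta$. In the usual PBSID setting of Section II, efficiency within the joint model therefore carries over to $G$ and $H$.

## VI. TEST EXAMPLE

Consider $\dot x=-ax+bu$, $y=x+e$, with $a>0$, $b\ne0$ and true gain $K=0$. Let $u$ be unit white noise independent of $e$, and take $m=1$ and $\Omega=\infty$. With $\nu=4a^2\Lambda/b^2$, substitution in (3) verifies that

$$W_-=I+\frac{2a}{(1+\nu)(s-a)}\begin{bmatrix}-1&2a/b\\-b/(2a)&1\end{bmatrix}.$$

The limit state filter is thus proportional to $[b,\ k]/(s+\rho)$, where $k=\rho-a+\nu(\rho+a)$. The squared norm of the latter filter is

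$$P=b^2\left[\frac{a\rho+(a+k)^2}{2a\rho(a+\rho)}+\frac{\nu k^2}{8a^2\rho}\right].$$

By (25), $A_\infty=-b^2/(2P)$, which simplifies to

$$A_\infty=-\frac{a}{(1+\nu)\Big(1+\dfrac{(a+\rho)^2}{4a\rho}\,\nu(1+\nu)\Big)},\qquad K_\infty C_\infty=\rho+A_\infty . \tag{30}$$

Table I evaluates these formulas. The pole bias is of the order of the noise variance, so it is easily missed at a high signal-to-noise ratio. The error in the gain does not vanish as the noise decreases.

**TABLE I.** Long-window limits (30) for $a=2$ and $\beta+\gamma=10$. The true values are $A=-2$ and $KC=0$.

| $\nu$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| $A_\infty$ | −1.994 | −1.945 | −1.518 | −0.217 |
| $K_\infty C_\infty$ | 8.006 | 8.055 | 8.482 | 9.783 |

## VII. CONCLUSIONS

For stationary Gaussian data with a nonsingular rational spectrum, the long-window limit of HD-PBSID is an observer whose poles are set by the tuning parameters. Under the open-loop conditions of Theorem 3 the plant estimate is inconsistent, so its error cannot be described by a variance alone. At a fixed bandwidth and for finite joint predictors, formula (27) turns the first regression into an efficient estimator without iteration. Deterministic inputs, quadrature errors in the projections, and windows that grow with the record are not covered.

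## APPENDIX

Let $\partial=d/dt$ on $L^2(\mathbb R)$, and let $\Pi$ be the projection on the $n$ scaled Hermite functions. On their span, $\partial_n=\Pi\partial\Pi$ has matrix $\tilde{\mathcal D}^\top$. Let $\mathbb 1$ be multiplication by the indicator of the record. The column $\mathbf z$ that stacks the rows of $\underline z$ has covariance $\mathcal R=\Pi\mathbb 1\Phi(\partial)\mathbb 1\Pi$, whose operator norm is bounded uniformly in $n$.

*Mass outside the record.* The Harer–Zagier recursion [14, Sec. 3.3] states that

$$\sum_{j<n}\int\Big(\frac{x^2}{2n}\Big)^kh_j(x)^2dx=\frac{n\,b_k}{4^k(k+1)}\binom{2k}k,\qquad b_{k+1}=b_k+\frac{k(k+1)}{4n^2}b_{k-1},$$

with $b_0=b_1=1$. The sum is therefore at most $nk^{-3/2}e^{k^3/n^2}$. As in Ledoux's argument given there, Markov's inequality with $k=\lceil n^{2/3}\rceil$ yields

$$\operatorname{tr}\Pi(1-\mathbb 1)\Pi=\sum_{j<n}\int_{x^2>2n-1}h_j^2\,dx=O(1). \tag{31}$$

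*Covariance.* The operator $(1-\Pi)\partial\Pi$ has rank one, and for $\operatorname{Re}s\neq0$,

$$(\partial-s)^{-1}\Pi-(\partial_n-s)^{-1}\Pi=-(\partial-s)^{-1}(1-\Pi)\partial\,(\partial_n-s)^{-1}\Pi .$$

By differentiation in $s$ and partial fractions, $\Phi(\partial)\Pi-\Phi(\partial_n)\Pi$ has bounded rank and norm. Substituting $\mathbb 1=1-(1-\mathbb 1)$ in $\mathcal R$ and using (31) gives, in trace norm,

$$\|\mathcal R-\Phi(\partial_n)\|_1=O(1). \tag{32}$$

*Traces.* Let $\mu_n$ and $\zeta_n$ be defined as in (6) and (10), with $\Omega_n=4n/T$ in place of $\Omega$. For $\operatorname{Re}s>0$, put $\tau(s)=T^{-1}\operatorname{tr}(s-\partial_n)^{-1}$. By the three-term recurrence, $\det(s-\partial_n)$ is proportional to the $n$-th Hermite polynomial at $i\alpha s$. The Hermite differential equation becomes

$$(4-2/n)(\tau^2+\tau'/T)+4s\tau/\Omega_n=1 .$$

The eigenvalues of $\partial_n$ are imaginary, so $\operatorname{Re}\tau>0$ and $|\tau'|\le|\tau|/\operatorname{Re}s$. Hence $\tau$ is locally bounded, uniformly in $n$, and

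$$(2\tau-\zeta_n)(2\tau+1/\zeta_n)=O(1/T).$$

Since $\operatorname{Re}(1/\zeta_n)$ is positive and locally bounded away from zero, $\tau=\zeta_n/2+O(1/T)$ locally uniformly. Moreover, $\zeta_n/2=\int(s-i\omega)^{-1}d\mu_n$. Cauchy's estimates, the symmetry $s\mapsto-s$ and partial fractions give

$$\operatorname{tr}f(\partial_n)=T\int f\,d\mu_n+O(1) \tag{33}$$

for every scalar proper rational $f$ without imaginary poles. For constants the identity is exact.

*Proof of (7).* For rows $f$ and $g$, one has $T\langle f,g\rangle_T=\mathbf z^\top(g^*f)(\partial_n)\mathbf z$. By (32) and (33), its mean is $T\int f\Phi g^*d\mu_n+O(1)$. Its variance is at most a constant times $\|(g^*f)(\partial_n)\|_F^2$, which is $O(T)$ under the conditions of (7).

The integral converges to $\langle f,g\rangle$ by dominated convergence. For $\Omega=\infty$, only the even part of the integrand contributes, and it is $O(\omega^{-2})$. For constant $f,g$ and $\Omega=\infty$, the mean is $n(f\Phi(\infty)g^\top+o(1))$ and the variance is $O(n)$, which gives the limit of $\underline z\,\underline z^\top/n$.

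*Statements used in Section V.* Here $T\hat\eta_a=\mathbf z^\top Q_a(\partial_n)\mathbf z$. By (32) and (33), the means are $T\eta_a+O(1)$, and the covariances are

$$2\operatorname{tr}\big(Q_a(\partial_n)\mathcal R\,Q_b(\partial_n)\mathcal R\big)=4T\mathcal I_{ab}+O(1).$$

Every linear combination is a sum of independent $\chi_1^2$ variables with bounded weights, so Lyapunov's central limit theorem applies.

For the Fisher information, let $\Gamma=\Pi\mathbb 1\Pi$, which is invertible on the span because Hermite functions are analytic. The equivalent data $\Gamma^{-1/2}\mathbf z$ have covariance $\tilde{\mathcal R}=\Gamma^{-1/2}\mathcal R\Gamma^{-1/2}$. This is a compression of $\Phi(\partial)$, so it is bounded above and away from zero.

By (31), $\|I-\Gamma^{1/2}\|_1=O(1)$. Hence (32) also holds for $\tilde{\mathcal R}$. By the same argument it holds for the parameter derivatives $\tilde{\mathcal R}_a$, with $-\Phi Q_a\Phi$ in place of $\Phi$. The Gaussian information formula and (33) then give

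$$\tfrac12\operatorname{tr}\big(\tilde{\mathcal R}^{-1}\tilde{\mathcal R}_a\tilde{\mathcal R}^{-1}\tilde{\mathcal R}_b\big)=T\mathcal I_{ab}+O(1).$$

## REFERENCES

[1] A. Chiuso, "The role of vector autoregressive modeling in predictor-based subspace identification," *Automatica*, vol. 43, no. 6, 2007.

[2] A. Chiuso and G. Picci, "Consistency analysis of some closed-loop subspace identification methods," *Automatica*, vol. 41, no. 3, 2005.

[3] J.-W. van Wingerden, "The asymptotic variance of the PBSIDopt algorithm," in *Proc. 16th IFAC Symposium on System Identification*, 2012.

[4] M. Bergamasco and M. Lovera, "Continuous-time predictor-based subspace identification using Laguerre filters," *IET Control Theory & Applications*, vol. 5, no. 7, 2011.

[5] J. A. Rebollo, E. Barbiero, and M. Lovera, "Continuous-time Predictor-Based Subspace Identification with Hermite basis expansions," arXiv:2605.15318, 2026.

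[6] E. Barbiero and M. Lovera, "The asymptotic variance of the Hermite-Domain Predictor-Based Subspace Identification method," arXiv:2610.05548, 2026.

[7] P. Whittle, "On stationary processes in the plane," *Biometrika*, vol. 41, 1954.

[8] T. Söderström, H. Fan, B. Carlsson, and S. Bigi, "Least squares parameter estimation of continuous-time ARX models from discrete-time data," *IEEE Transactions on Automatic Control*, vol. 42, no. 5, 1997.

[9] R. Pintelon and J. Schoukens, "Box–Jenkins identification revisited—Part I: Theory," *Automatica*, vol. 42, no. 1, 2006.

[10] G. Szegő, *Orthogonal Polynomials*. American Mathematical Society, 1959.

[11] J. S. Geronimo and P. Iliev, "Bernstein–Szegő measures in the plane," arXiv:2207.14383, 2022.

[12] P. Delsarte and Y. Genin, "The split Levinson algorithm," *IEEE Transactions on Acoustics, Speech, and Signal Processing*, vol. 34, no. 3, 1986.

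[13] S. Barthelmé and K. Usevich, "Spectral properties of kernel matrices in the flat limit," *SIAM Journal on Matrix Analysis and Applications*, vol. 42, no. 1, 2021.

[14] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*. Cambridge University Press, 2010.
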